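\documentclass[10pt,journal,final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\urho}{\underline{\rho}}
\newcommand{\C}{{\bf C}_N}
\newcommand{\Ch}{\hat{\bf C}_N}
\newcommand{\R}{{\bf R}_N}
\newcommand{\Q}{{\bf Q}_N}
\newcommand{\D}{{\bf D}}
\newcommand{\G}{{\bf G}}
\newcommand{\I}{{\bf I}}
\newcommand{\W}{{\bf W}}
\newcommand{\X}{{\bf X}}
\newcommand{\Y}{{\bf Y}}
\newcommand{\e}{{\bf e}}
\newcommand{\g}{{\bf g}}
\newcommand{\h}{{\bf h}}
\newcommand{\n}{{\bf n}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\w}{{\bf w}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\bxi}{{\bm\xi}}

\begin{document}
\title{An Elementary Derivation of the False Alarm and Detection
Probabilities of a Regularized Leak Detector}
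\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Yang, McKay and
Wang on the false alarm probability of a leak detector built from a
regularized sample covariance matrix. The proof writes down an
approximation to the adaptive filter and checks it by one matrix
multiplication. It quotes no result from random matrix theory and needs
no central limit theorem or tightness argument. It also gives more than
the original statement: an explicit convergence rate, uniform over all
thresholds, regularization parameters, leak signatures and positive
definite noise covariance matrices. The same calculation yields the
detection probability.
\end{abstract}

\begin{IEEEkeywords}
Leak detection, false alarm probability, diagonal loading, Wishart matrix.
\end{IEEEkeywords}

\section{Introduction}
A leak detector for a water pipeline is useful only if its threshold can
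be tied to a false alarm rate. This is difficult when the data dimension
$N$ is comparable to the number $K$ of noise-only samples. For that
regime, Yang, McKay and Wang \cite{YMW} proposed a detector based on a
regularized sample covariance matrix (RSCM). Their main theorem
\cite[Theorem 1]{YMW} approximates its false alarm probability by a
chi-squared tail, uniformly in the regularization parameter $\rho$ and
the leak location $\phi$. A companion result \cite[Theorem 2]{YMW} treats
the detection probability.

The proof in \cite{YMW} has three layers. It imports a deterministic
equivalent and a Gaussian limit from \cite{KCPA}, which builds on
\cite{CKP}. It obtains uniformity in $\rho$ by the method of \cite{CKP}.
It then obtains uniformity in $\phi$ by a tightness argument that uses
the explicit pipeline response.

Related work suggests another route. Given the noise-only samples, the
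output of an adaptive filter is exactly Gaussian. This observation is
classical \cite{RMB}, and is used in high dimensions in \cite{RMH}. It
reduces the problem to two random quadratic forms, whose limits are known
from the study of diagonal loading \cite{ML,RMHa}. The closest detection
result is that of Zhou and Xie \cite{ZX}, for a fixed loading factor and
a covariance spectrum bounded away from zero and infinity. Quantitative
estimates for such quadratic forms appear in \cite{CM,MS,SD}. Quoting
these results would only move the difficulty elsewhere. Their proofs use
Gaussian integration by parts with the Poincar\'e inequality
\cite{RMHa}, martingale arguments \cite{CM,MS}, or leave-one-out
averaging followed by differentiation in a complex parameter \cite{SD}.

In this paper we keep the conditioning step and replace all the remaining
machinery by one algebraic identity. After whitening, the adaptive filter
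solves a linear system $(\D+\W)\bv=\h$, with $\D$ deterministic and $\W$
Wishart. The idea is to split $\W$ along the direction of the
\emph{anticipated solution} $\w=(\D+b\I)^{-1}\h$, for a suitable scalar
$b$. Up to a small error, $\bv$ is then $\w$ minus a conditionally
Gaussian vector, and both quadratic forms can be read off at once. The
same formula, applied to the eigenvectors of $\D$, identifies the
constants. No error bound depends on $\D$ or on the direction $\w$, so
uniformity in $\rho$ and $\phi$ needs no further argument.

Splitting a Wishart matrix along one direction is itself a standard
device. It underlies the analysis of unregularized detectors
\cite{RMB,Kelly} and, for coordinate directions, the Schur complement
proof of the Mar\v{c}enko--Pastur law \cite{BS}. The whitened form of the
limiting expressions is also known \cite{RMHa,ZX}. The contribution here
is the choice of direction and the short proof that results from it.

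\section{System model}\label{sec:model}
Let $\n_0,\ldots,\n_K$ be independent $CN({\bf 0},\C)$ vectors, with $\C$
positive definite. The secondary data are $\z_k=\n_k$ for
$k=1,\ldots,K$, and the primary datum obeys
\begin{align}\nonumber
H_0:\ \z_0=\n_0,\qquad H_1:\ \z_0=s\g(\phi)+\n_0.
\end{align}
Here $s$ is the real leak size and $\g(\phi)\in\mathbb{C}^N$ is the
signature of a leak at location $\phi$. With
$\R=\frac1K\sum_{k=1}^K\z_k\z_k^H$ and $\rho\in(0,1]$, the RSCM and the
test statistic of \cite{YMW} are
\begin{align}\nonumber
\Ch(\rho)&=(1-\rho)\frac{N}{\tr\R}\R+\rho\I,\\ \nonumber
L(\rho,\phi)&=\frac{{\rm Re}^2\{\g^H(\phi)\Ch^{-1}(\rho)\z_0\}}
{\g^H(\phi)\Ch^{-1}(\rho)\g(\phi)}.
\end{align}
A leak is declared when $L(\rho,\phi)>\alpha$.

We write $\mathcal{R}_l$ for the set of locations at which $L$ is
defined, that is, at which $\g(\phi)\neq{\bf 0}$. No other property of
$\g(\cdot)$ is used. We treat $\phi$ as deterministic. A location that is
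independent of the data, as allowed in \cite{YMW}, is covered by
conditioning on it.

\section{Performance of the regularized detector}
In this section we state the two theorems, and then the two propositions
from which they follow.

\subsection{False alarm and detection probabilities}
Fix $c\in(0,1)$, and put $c_N=N/K$, $t=\frac1N\tr\C$ and
$\urho=\rho/(\rho+(1-\rho)/t)$. Let $m$ be the unique positive solution
of
\begin{align}\label{eq:m}
\frac1m=\urho+\frac{1-\urho}{K}\tr\C\Q,
\end{align}
where $\Q=(\I+(1-\urho)m\C)^{-1}$. This is $m_N(-\urho)$ in the notation
of \cite{YMW}, with the same loading parameter used throughout the
fixed-point equation, as in \cite{KCPA}. Writing $\g=\g(\phi)$, define
\begin{align}\label{eq:Gamma}
\Gamma&=1-c\,m^2(1-\urho)^2\frac1N\tr\C^2\Q^2,\\ \nonumber
\sigma^2(\rho,\phi)&=\frac{\g^H\C\Q^2\g}{2\rho\,\Gamma\,\g^H\Q\g},\qquad
\beta(\rho,\phi)=\frac{s\sqrt{2\Gamma}\,\g^H\Q\g}{\sqrt{\g^H\C\Q^2\g}}.
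\end{align}
For $\zeta\sim N(0,1)$, let
\begin{align}\nonumber
Q_1(x)=\PP[\zeta^2>x],\qquad Q_2(\beta^2,x)=\PP[(\beta+\zeta)^2>x]
\end{align}
be the central and noncentral chi-squared tails with one degree of
freedom.\footnote{The series printed for $Q_2$ in \cite{YMW} is the
distribution function. The proof and the subsequent use there require the
upper tail.}

\begin{theorem}[False alarm probability]\label{th:Pfa}
There is a constant $B$, depending only on $c$, such that whenever
$c_N\le(1+c)/2$,
\begin{align}\nonumber
&\left|\PP[L(\rho,\phi)>\alpha|H_0]
-Q_1\!\left(\frac{\alpha}{\sigma^2(\rho,\phi)}\right)\right|\\ \nonumber
&\qquad\le B\left(\frac1{\sqrt K}+|c_N-c|\right)
\end{align}
for every positive definite $\C$ and all $\alpha>0$, $\rho\in(0,1]$,
$\phi\in\mathcal{R}_l$.
\end{theorem}
{\bf Proof:} See Appendix \ref{appx:th}.

Taking the supremum over $\rho$ and $\phi$, and letting $N,K\to\infty$
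with $c_N\to c$, gives \cite[Theorem 1]{YMW}. That statement also assumes
that $\|\C\|$ is bounded, that $\alpha$ is fixed and that
$\rho\ge\kappa$ for a fixed $\kappa>0$. None of these restrictions is
needed.

\begin{theorem}[Detection probability]\label{th:Pd}
In the setting of Theorem \ref{th:Pfa}, with
${\rm SNR}=s^2\|\g(\phi)\|^2/t$,
\begin{align}\nonumber
&\left|\PP[L(\rho,\phi)>\alpha|H_1]
-Q_2\!\left(\beta^2(\rho,\phi),\frac{\alpha}{\sigma^2(\rho,\phi)}\right)
\right|\\ \nonumber
&\qquad\le B\left(\frac{1+\sqrt{{\rm SNR}/\rho}}{\sqrt K}+|c_N-c|\right).
\end{align}
\end{theorem}
{\bf Proof:} See Appendix \ref{appx:th}.

The error thus vanishes uniformly over $\rho\in[\kappa,1]$ and
$\phi\in\mathcal{R}_l$ whenever $\sup_\phi{\rm SNR}=o(K)$. The scaling in
\cite{YMW} is $s\|\g(\phi)\|=O(1)$, so we recover
\cite[Theorem 2]{YMW} provided that $Kt\to\infty$. No lower bound on the
noise power $t$ is written in \cite{YMW}, but the results imported there
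assume $t=1$ \cite{KCPA}. Appendix \ref{appx:snr} shows that the
detection formula is false without some such bound.

\subsection{Approximation of the adaptive filter}
Fix $c_0\in(0,1)$ and let $N\le c_0K$. From now on, a \emph{constant}
depends on $c_0$ only. Let $\X$ be an $N\times K$ matrix of independent
$CN(0,1/K)$ entries, and let $\W=\X\X^H$. We need one crude and well-known
fact about $\W$.

\begin{prop}\label{prop:eig}
There is a constant $\Lambda\ge1$ such that the event
$\Omega=\{\Lambda^{-1}\I\preceq\W\preceq\Lambda\I\}$ has probability at
least $1-2e^{-K}$.
\end{prop}
{\bf Proof:} See Appendix \ref{appx:eig}.

Call a random scalar, vector or matrix \emph{bounded} if, on $\Omega$,
its Euclidean or spectral norm is at most a constant. Write $U\simeq V$ if
\begin{align}\nonumber
\EE\big[\|U-V\|\,1_\Omega\big]\le{\rm constant}/\sqrt K.
\end{align}
Such relations can be chained, added, and multiplied by bounded factors.
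Since $N\le K$, we may also add $N$ of them that share a constant and
divide by $K$.

Let $\D$ be a deterministic positive definite matrix with eigenvalues
$d_1,\ldots,d_N$. The function
\begin{align}\nonumber
F(x)=x+\frac1K\sum_{i=1}^N\frac{x}{d_i+x},\qquad x\ge0,
\end{align}
has $F(0)=0$ and $F'\ge1$. We may therefore define $b>0$ and $\gamma$ by
\begin{align}\label{eq:b}
F(b)=1,\qquad\gamma=1-\frac1K\sum_{i=1}^N\left(\frac{b}{d_i+b}\right)^2.
\end{align}
Each summand lies in $[0,1]$, so $b,\gamma\in[1-c_0,1]$.

\begin{prop}\label{prop:main}
Let $\w$ be a deterministic unit vector and let
$\bv=(\D+\W)^{-1}(\D+b\I)\w$. Then $\bv$ is bounded, and
\begin{align}\nonumber
\gamma\|\bv\|^2\simeq1,\qquad\w^H(b\I-\W)\bv\simeq0.
\end{align}
The constants do not depend on $\D$ or $\w$.
\end{prop}
{\bf Proof:} See Appendix \ref{appx:main}.

The first relation determines the noise power at the filter output. The
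second determines the gain of the filter on the leak signature, which is
also the denominator of $L$.

\section{Discussion}
The false alarm formula of \cite{YMW} follows from the identity
\eqref{eq:residual} below, the Gaussian variance formulas
\eqref{eq:gauss}, and a union bound. Two features make this possible.
First, the supremum over $\rho$ and $\phi$ stands outside the
probability, so a pointwise bound with a universal constant suffices.
Second, approximating the filter as a vector gives its squared norm
directly, so no separate analysis of a product of two resolvents is
required.

The argument relies on Gaussian noise and on $c<1$, both of which are
hypotheses of the original theorem. The results of \cite{YMW} on
estimating $\sigma$, $\beta$, $\rho$ and $\phi$ from the data are
separate statements, which we neither use nor reprove.

\appendices
\section{Technical proofs}
We use the following formulas. If $\bxi\sim CN({\bf 0},\frac1K\I_K)$,
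${\bf f}$ is a fixed vector and ${\bf M}$ is a fixed Hermitian matrix,
then
\begin{align}\label{eq:gauss}
\EE|{\bf f}^H\bxi|^2=\frac{\|{\bf f}\|^2}{K},\quad
\EE\Big|\bxi^H{\bf M}\bxi-\frac{\tr{\bf M}}K\Big|^2\le\frac{\|{\bf M}\|^2}{K}.
\end{align}
For the second, diagonalize ${\bf M}$ and note that the $K|\xi_k|^2$ are
independent with mean and variance one.

\subsection{Proof of Theorems \ref{th:Pfa} and \ref{th:Pd}}\label{appx:th}
Theorem \ref{th:Pfa} is the case $s=0$ of Theorem \ref{th:Pd}, so we
prove the latter. Take $c_0=(1+c)/2$. With $\Phi$ the standard normal
distribution function, put
\begin{align}\nonumber
\Psi(\mu,\sigma)&=\PP[(\mu+\sigma\zeta)^2>\alpha]\\ \nonumber
&=\Phi\Big(\frac{\mu-\sqrt\alpha}{\sigma}\Big)
+\Phi\Big(\frac{-\mu-\sqrt\alpha}{\sigma}\Big).
\end{align}
Both $\Phi'(x)$ and $|x|\Phi'(x)$ are at most $1/2$. Changing first the
mean and then the scale therefore gives
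\begin{align}\label{eq:lip}
|\Psi(\hat\mu,\hat\sigma)-\Psi(\mu,\sigma)|
\le\frac{|\hat\mu-\mu|}{\sigma}+\Big|\ln\frac{\hat\sigma}{\sigma}\Big|.
\end{align}
The approximation in the theorem is $\Psi(\mu,\sigma)$ with
$\sigma=\sigma(\rho,\phi)$ and $\mu=\beta\sigma=s\sqrt{\g^H\Q\g/\rho}$.
For $\rho=1$ it is exact, since then $\Ch=\Q=\I$ and $\Gamma=1$. Assume
from now on that $\rho<1$.

\emph{1) Whitening.}
Put $a=(1-\rho)/t$, $\D=(\rho/a)\C^{-1}$ and $b=\urho m$. Since
$(1-\urho)/\urho=a/\rho$, we have $(1-\urho)m\C=b\D^{-1}$, and so
\begin{align}\nonumber
\C\Q&=(\rho/a)(\D+b\I)^{-1},\\ \nonumber
(1-\urho)m\C\Q&=b(\D+b\I)^{-1}.
\end{align}
Hence \eqref{eq:m}, multiplied by $m$, reads $F(b)=1$. This shows that
$m$ exists and is unique, and that $b$ agrees with \eqref{eq:b}.

Likewise, \eqref{eq:Gamma} and \eqref{eq:b} read $\Gamma=1-c\,\omega$ and
$\gamma=1-c_N\omega$ with the same $\omega\in[0,1]$. Replacing $\Gamma$
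by $\gamma$ leaves $\mu$ unchanged and changes $\ln\sigma$ by at most
$|c_N-c|/(1-c_0)$. We make this replacement, which by \eqref{eq:lip}
accounts for the term $|c_N-c|$ in the theorem.

Let $\h=\C^{-1/2}\g$ and $\w=(\D+b\I)^{-1}\h$. The theorem is unaffected
by the rescaling $(\g,s)\mapsto(\lambda\g,s/\lambda)$ with $\lambda>0$,
so we may assume $\|\w\|=1$. Then $A=\h^H\w\ge b$. Moreover
$\g^H\Q\g=(\rho/a)A$ and $\g^H\C\Q^2\g=(\rho/a)^2$, so
\begin{align}\label{eq:det}
\mu=s\sqrt{A/a},\qquad\sigma^2=\frac1{2a\gamma A}.
\end{align}
The inequality $(x+y)^2\ge4xy$, applied in an eigenbasis of $\C$, gives
\begin{align}\nonumber
1=\|\w\|^2=\g^H\C\Big(\frac\rho a\I+b\C\Big)^{-2}\g
\le\frac{a\|\g\|^2}{4\rho b}.
\end{align}
Since $a\le1/t$, the rescaled leak size satisfies
\begin{align}\label{eq:s}
s^2\le{\rm SNR}/(4\rho b).
\end{align}

\emph{2) Conditioning on the secondary data.}
Take $\X=K^{-1/2}\C^{-1/2}[\z_1,\ldots,\z_K]$ and $\tau=\tr\C/\tr\R$.
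Then
\begin{align}\nonumber
\Ch(\rho)=a\,\C^{1/2}(\D+\tau\W)\C^{1/2}.
\end{align}
Set $\x=(\D+\tau\W)^{-1}\h$ and $\hat A=\h^H\x>0$, so that
\begin{align}\nonumber
\g^H\Ch^{-1}\g=\frac{\hat A}a,\qquad
\g^H\Ch^{-1}\z_0=\frac{s\hat A+\x^H\C^{-1/2}\n_0}{a}.
\end{align}
Given $\X$, the real part of $\x^H\C^{-1/2}\n_0$ is $N(0,\|\x\|^2/2)$.
Therefore $\PP[L>\alpha\,|\,\X]=\Psi(\hat\mu,\hat\sigma)$ exactly, where
\begin{align}\label{eq:rand}
\hat\mu=s\sqrt{\hat A/a},\qquad\hat\sigma^2=\frac{\|\x\|^2}{2a\hat A}.
\end{align}

\emph{3) Comparison of \eqref{eq:det} and \eqref{eq:rand}.}
The number $1/\tau=\tr(\C\W)/\tr\C$ is a fixed convex combination of the
quantities $\e_i^H\W\e_i=\|\X^H\e_i\|^2$, where the $\e_i$ are
orthonormal eigenvectors of $\C$. Each of these lies in
$[\Lambda^{-1},\Lambda]$ on $\Omega$, and is $\simeq1$ by
\eqref{eq:gauss}. So $\tau$ and $1/\tau$ are bounded, and $\tau\simeq1$.

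It follows that $\x=\w+(\D+\tau\W)^{-1}(b\I-\tau\W)\w$ is bounded. With
$\bv$ as in Proposition \ref{prop:main},
\begin{align}\nonumber
\x-\bv=(1-\tau)(\D+\W)^{-1}\W\x\simeq{\bf 0}.
\end{align}
Since $\hat A=\w^H(\D+b\I)\x$ and $A=\w^H(\D+\tau\W)\x$, that proposition
gives
\begin{align}\nonumber
\gamma\|\x\|^2\simeq1,\qquad\hat A-A=\w^H(b\I-\tau\W)\x\simeq0.
\end{align}
As $A\ge1-c_0$, the quantity
$\epsilon=\big|\gamma\|\x\|^2-1\big|+\big|\hat A/A-1\big|$ satisfies
$\epsilon\simeq0$.

We claim that
\begin{align}\label{eq:final}
|\Psi(\hat\mu,\hat\sigma)-\Psi(\mu,\sigma)|
\le2\epsilon+\sqrt2\,|s|\,|\hat A-A|.
\end{align}
This is trivial if $\epsilon>1/2$. Otherwise it follows from
\eqref{eq:lip}, because $\hat\sigma^2/\sigma^2=\gamma\|\x\|^2A/\hat A$
gives $|\ln(\hat\sigma/\sigma)|\le\epsilon$, while
\begin{align}\nonumber
\frac{|\hat\mu-\mu|}\sigma
=|s|\sqrt{2\gamma A}\,\big|\hat A^{1/2}-A^{1/2}\big|
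\le\sqrt2\,|s|\,|\hat A-A|.
\end{align}
Take expectations, using \eqref{eq:final} on $\Omega$ and Proposition
\ref{prop:eig} for its complement. We find that
$|\PP[L>\alpha]-\Psi(\mu,\sigma)|$ is at most a constant times
$(1+|s|)/\sqrt K$. With \eqref{eq:s}, this proves both theorems.
\hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:eig}}\label{appx:eig}
This is the usual net argument (see \cite{LPRT,Ver}), included for
completeness. For a unit vector $\e$, the variable $K\|\X^H\e\|^2$ is a
sum of $K$ independent standard exponentials. Its moment generating
function at $1/2$ is $2^K$, and its density is at most $x^{K-1}/(K-1)!$.
Hence
\begin{align}\nonumber
\PP[\|\X^H\e\|>4]&\le(2e^{-8})^K,\\ \nonumber
\PP[\|\X^H\e\|<\delta]&\le(K\delta^2)^K/K!\le(e\delta^2)^K.
\end{align}
By comparison of volumes, for $0<r\le1$ the unit sphere of
$\mathbb{C}^N$ has an $r$-net of at most $(3/r)^{2N}$ points.

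A union bound with $r=1/2$ gives $\|\X\|\le8$, except with probability
$(72e^{-8})^K\le e^{-K}$. With $r=\delta/16$, every net point satisfies
$\|\X^H\e\|\ge\delta$, except with probability
$\big((48/\delta)^{2c_0}e\delta^2\big)^K$. Because $c_0<1$, this is at
most $e^{-K}$ for a small constant $\delta\in(0,1)$. Outside both
exceptional events, $\delta/2\le\|\X^H\e\|\le8$ for every unit vector
$\e$. Take $\Lambda=\max(64,4/\delta^2)$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:main}}\label{appx:main}
Let $\G=(\D+\W)^{-1}$, which has norm at most $\Lambda$ on $\Omega$, and
put
\begin{align}\nonumber
p=\frac1K\tr\G\W,\qquad q=\frac1K\tr\G^2\W,\qquad\hat b=1-p.
\end{align}
These scalars are bounded and do not depend on $\w$. Since
${\bf 0}\preceq\G^{1/2}\W\G^{1/2}\preceq\I$, we have
$\hat b\in[1-c_0,1]$.

\emph{1) Splitting along $\w$.}
The vector $\bxi=\X^H\w\sim CN({\bf 0},\frac1K\I_K)$ is independent of
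$\Y=(\I-\w\w^H)\X$, and $\X=\Y+\w\bxi^H$. Put $\y=\Y\bxi$, which is
orthogonal to $\w$, and $\W_0=\Y\Y^H+\w\w^H$. Then
\begin{align}\label{eq:split}
\W&=\W_0+\y\w^H+\w\y^H+(\|\bxi\|^2-1)\w\w^H,\\ \label{eq:Ww}
\W\w&=\y+\|\bxi\|^2\w.
\end{align}
Define $\G_0=(\D+\W_0)^{-1}$ and $\bu=\G_0\y=\G_0\Y\bxi$.

The matrix $\W_0$ is block diagonal. Its blocks are the scalar $1$ and
the compression of $\W$ to $\w^\perp$. So $\Omega$ is contained in the
event $\{\Lambda^{-1}\I\preceq\W_0\preceq\Lambda\I\}$, which depends only
on $\Y$, and on which $\|\G_0\|\le\Lambda$ and $\|\Y\|^2\le\Lambda$.
Since $\|\bxi\|^2=\w^H\W\w$, the vectors $\bxi$, $\y$ and $\bu$ are
bounded. Applying \eqref{eq:gauss} conditionally on $\Y$, on this larger
event, gives
\begin{align}\label{eq:four}
\|\bxi\|^2\simeq1,\quad\w^H\bu\simeq0,\quad
\y^H\bu\simeq p,\quad\|\bu\|^2\simeq q.
\end{align}
For the last two relations, \eqref{eq:gauss} first produces
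$\frac1K\tr\G_0\Y\Y^H$ and $\frac1K\tr\G_0^2\Y\Y^H$. On $\Omega$ these
differ from $p$ and $q$ by at most a constant times $1/K$. Indeed, by
\eqref{eq:split}, both $\W-\Y\Y^H$ and $\G-\G_0=\G(\W_0-\W)\G_0$ are
bounded and have rank at most two.

\emph{2) The approximate solution.}
From \eqref{eq:split}, \eqref{eq:Ww} and $(\D+\W_0)\bu=\y$ we get the
exact identity
\begin{align}\nonumber
&(\D+\W)(\w-\bu)-(\D+\hat b\I)\w\\ \label{eq:residual}
&\ =\big(\|\bxi\|^2-1+p-\y^H\bu\big)\w-(\w^H\bu)(\W-\I)\w.
\end{align}
The right side is $\simeq{\bf 0}$ by \eqref{eq:four}. Multiplying by $\G$
yields
\begin{align}\nonumber
\hat\bv\triangleq\G(\D+\hat b\I)\w\simeq\w-\bu.
\end{align}
The vector $\hat\bv=\w+\G(\hat b\I-\W)\w$ is bounded. Using
\eqref{eq:four} again, with $\W\w\simeq\w+\y$ and $\y^H\w=0$, we obtain
\begin{align}\label{eq:three}
\w^H\hat\bv\simeq1,\qquad\w^H\W\hat\bv\simeq\hat b,\qquad
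\|\hat\bv\|^2\simeq1+q.
\end{align}

\emph{3) Identification of $\hat b$ and $q$.}
The relations \eqref{eq:three} hold for every deterministic unit vector,
with the same constants. Apply them to orthonormal eigenvectors $\e_i$ of
$\D$. For $\w=\e_i$ we have $\G\e_i=r_i\hat\bv$, where
$r_i=1/(d_i+\hat b)$. Both $r_i$ and $d_ir_i^2=r_i-\hat br_i^2$ are
bounded.

The middle relation in \eqref{eq:three} gives
\begin{align}\nonumber
1-\hat b=\frac1K\sum_i\e_i^H\W\G\e_i\simeq\frac1K\sum_i\hat br_i.
\end{align}
That is, $F(\hat b)\simeq1=F(b)$. Since $F'\ge1$, it follows that
$\hat b\simeq b$.

Next, $\G^2\W=\G-\G^2\D$, so the other two relations give
\begin{align}\nonumber
q&=\frac1K\sum_i\big(\e_i^H\G\e_i-d_i\|\G\e_i\|^2\big)\\ \nonumber
&\simeq\frac1K\sum_i\big(r_i-(1+q)(r_i-\hat br_i^2)\big).
\end{align}
Multiply by $\hat b$ and rearrange to get
\begin{align}\nonumber
qF(\hat b)\simeq(1+q)\frac1K\sum_i(\hat br_i)^2\simeq(1+q)(1-\gamma).
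\end{align}
The last step uses $\hat b\simeq b$ and the fact that $x^2/(d_i+x)^2$ has
derivative between $0$ and $2/(1-c_0)$ on $[1-c_0,1]$. As
$F(\hat b)\simeq1$, we conclude that $\gamma(1+q)\simeq1$.

Finally, $\bv=\hat\bv+(b-\hat b)\G\w$ is bounded and $\bv\simeq\hat\bv$.
Both claims now follow from \eqref{eq:three}. \hfill$\blacksquare$

\section{The noise power in Theorem \ref{th:Pd}}\label{appx:snr}
This appendix is not used in the proofs above. It shows that bounds on
$\|\C\|$ and $s\|\g\|$ alone do not make the error in the detection
formula vanish.

Fix $\rho<1$, $\alpha>0$, $K>N\ge2$ and $\g\neq{\bf 0}$, and let
$\C=t\I$. Then $\D=\frac{\rho}{1-\rho}\I$. Neither the law of $\Ch$ nor
\begin{align}\nonumber
\mu^2=\frac{s^2\|\g\|^2}{\rho+(1-\rho)b}
\end{align}
depends on $t$, while $\sigma^2$ is proportional to $t$. As $t\to0$, the
approximation $\Psi(\mu,\sigma)$ therefore tends to $1$ if $\mu^2>\alpha$
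and to $0$ if $\mu^2<\alpha$.

On the other hand, $\g^H\Ch^{-1}\g$ is a nonconstant rational function of
the real and imaginary parts of $\X$, so its law has no atoms. The true
detection probability thus tends to $\PP[s^2\g^H\Ch^{-1}\g>\alpha]$,
which is continuous in $s>0$. Hence the error exceeds $1/3$ for some $s$
just above or just below the value at which $\mu^2=\alpha$, and some
small $t\le1$. This choice can be made for every $N$, with $\|\C\|\le1$
and $s^2\|\g\|^2\le\mu^2\le2\alpha$.

\end{document}
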